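# Viscosity proximal point algorithms for polynomial quasi-nonexpansive mappings: sharp degree thresholds on balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Sow's viscosity proximal point algorithm needs its demiclosedness hypothesis when the quasi-nonexpansive mappings are polynomials. On a closed ball of a real Hilbert space centred at a solution, and under the usual control conditions, we prove strong convergence for pointwise convergent sequences of quadratic mappings whose limit has no additional fixed points. Demiclosedness may be false in this setting. The result also holds on any closed convex set if quasi-nonexpansiveness persists on a uniform neighbourhood of it, and it fails without some geometric assumption. On balls, the viscosity term is indispensable in degree two and insufficient in degree three. For one explicit cubic mapping, adding this term destroys convergence for generic anchors. In $\ell_p$, $1<p<\infty$, we show that $\lceil p\rceil$ is the largest degree for which demiclosedness is automatic near an interior fixed point. An application to the local minimization of nonconvex cubic functionals is given.

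*Keywords:* Proximal point algorithm, Viscosity approximation, Quasi-nonexpansive mappings, Polynomial mappings, Demiclosedness principle.
*MSC:* 47H09, 47J25, 46G25.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. For $T:K\to K$, write $Fix(T)=\{x\in K:Tx=x\}$. The mapping $T$ is *quasi-nonexpansive* if $Fix(T)\ne\emptyset$ and
$$\|Tx-\xi\|\le\|x-\xi\|,\qquad x\in K,\ \xi\in Fix(T).$$
We call $I-T$ *demiclosed* on a set if, for sequences in that set, $x_n\rightharpoonup\omega$ and $x_n-Tx_n\to0$ imply $T\omega=\omega$. A *polynomial* of degree at most $d$ is a mapping $x\mapsto\sum_{j=0}^dM_j(x,\dots,x)$, where $M_j$ is bounded and $j$-linear. These definitions apply in Banach spaces as well.

Throughout, $g:K\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $f:K\to K$ is a contraction with coefficient $b$. The operator $A:K\to H$ is $\alpha$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. We put
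$$VI(A,K)=\{x\in K:\langle Ax,y-x\rangle\ge0\ \text{for all } y\in K\}.$$

Averaged iterations and the proximal point algorithm need not converge strongly; see Genel and Lindenstrauss [5], Güler [6] and, recently, Bauschke and Tung [4]. Moudafi's viscosity method [9] repairs this. Maingé [8] extended it to quasi-nonexpansive mappings under a demiclosedness assumption (see also [1]). Sow [13] combined it with proximal and projected steps:
$$\begin{cases}u_n=\operatorname{argmin}_{u\in K}\big[g(u)+\frac1{2\lambda_n}\|u-x_n\|^2\big],\\ z_n=P_K(I-\theta_nA)u_n,\\ y_n=\beta_nz_n+(1-\beta_n)T_nz_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n.\end{cases}\tag{1.1}$$
Here $x_0\in K$, $\alpha_n,\beta_n\in[0,1]$, and the $T_n:K\to K$ are quasi-nonexpansive. The solution set is the closed convex set
$$\Gamma=\bigcap_nFix(T_n)\cap VI(A,K)\cap\operatorname{argmin}_Kg.$$
The control conditions are:

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

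(C2) $\liminf\beta_n(1-\beta_n)>0$, $\inf\lambda_n>0$ and $0<\inf\theta_n\le\sup\theta_n<2\alpha$.

**Theorem 1.1 (Sow [13]).** *Assume $\Gamma\neq\emptyset$, (C1), (C2), $\sup\theta_n<1$, and:*

*(a) $\sum_n\sup_{x\in D}\|T_{n+1}x-T_nx\|<\infty$ for every bounded $D\subset K$, and $T=\lim T_n$ satisfies $Fix(T)=\bigcap_nFix(T_n)$;*

*(b) $I-T$ is demiclosed on $K$.*

*Then (1.1) converges strongly to a point of $\Gamma$.*

**Remark 1.2.** The one example in [13] of a quasi-nonexpansive mapping that is not nonexpansive is $Tx=(0,x_1^2,x_2^2,\dots)$ on the unit ball of $\ell_\infty$. It is a quadratic polynomial on a ball centred at its fixed point. Scalar polynomials on $\ell_\infty$ are weakly sequentially continuous [11], so every polynomial mapping satisfies (b) there. In $\ell_p$ this argument works only in degrees below $p$ (Pełczyński [10]). In Hilbert space it therefore covers only affine mappings.

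This suggests two questions, which I have not found in the literature.

**Q1:** For polynomials of which degrees can (b) be removed from Theorem 1.1, and for which is the viscosity term needed?

**Q2:** In the spaces $\ell_p$, up to which degree does quasi-nonexpansiveness imply demiclosedness?

The closest earlier work is by Bauschke, Chen and Wang [2]. They construct a continuous quasi-nonexpansive mapping violating (b) from a power series of infinite degree. They also show that a method related to the shrinking projections of [14] converges without (b). That method projects onto a growing intersection of half-spaces, and its analysis does not apply to (1.1).

We answer Q1 on balls centred at a solution. For a single mapping, $g=0$, $A=0$ and (C2), the convergence to a fixed point that can be guaranteed is as follows.

| Degree | $\alpha_n\equiv0$ | Under (C1) |
|---|---|---|
| 1 (classical) | strong | strong |
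| 2 | weak, but not strong | strong |
| 3 | not even weak | not even weak |

The positive statements in degree two hold for the full scheme (1.1), and they do not require the summability in (a). The answer to Q2, near an interior fixed point, is $\lceil p\rceil$. This is exactly one degree more than weak continuity provides.

Two ingredients of our examples are borrowed. The quadratic term in Lemma 2.4 is that of the dyadic model of fluid dynamics (see Katz and Pavlović [7]), here with coefficients tending to zero. The cubic examples use a Bolza-type quartic, similar to the one in Shkarin's counterexample to Rolle's theorem [12]. Unlike the examples in [4, 5, 6], ours are polynomials, but they are only required to be quasi-nonexpansive.

## 2. Preliminaries

We write $B(x,r)$ for the closed ball and $e_k$ for the unit coordinate vectors. The first two lemmas are standard.

**Lemma 2.1 (see [3]).** *(i) If $S:K\to K$ is nonexpansive, then $I-S$ is demiclosed on $K$.*

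*(ii) Let $\emptyset\ne\Gamma\subset H$. If $\|x_n-\xi\|$ is nonincreasing for every $\xi\in\Gamma$, and every weak cluster point of $\{x_n\}$ lies in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.2 (Xu [15]).** *Let $a_n\geq0$, $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\varepsilon>0$. If $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\varepsilon$ for all large $n$, then $\limsup a_n\le\varepsilon$.*

The next lemma compares a quadratic mapping with its linear part.

**Lemma 2.3.** *Let $T=L+Q$ on $H$, with $L$ linear and $Q$ homogeneous quadratic. Suppose that $\|Tx\|\le\|x\|$ on a set $U\supset B(0,\delta)$, where $\delta>0$. Put*
$$\phi(x)=\langle x-Tx,x\rangle,\qquad\psi(x)=\langle x-Lx,x\rangle.$$
*Then $\|L\|\le1$ and $\|Q(x)\|\le2\|x\|^2/\delta$ on $H$. Moreover, for $x\in U$:*

*(i) $\|x-L^*x\|^2\le2\psi(x)$;*

*(ii) $\|x-Tx\|^2\le2\phi(x)\le2(1+\|x\|/\delta)\psi(x)$;*

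*(iii) $\rho\,\psi(x)\le(\rho+\|x\|)\phi(x)$ whenever $\rho\ge0$ and $B(x,\rho)\subset U$.*

**Proof.** Differentiation at $0$ gives $\|L\|\le1$. The bound on $Q$ follows on the sphere of radius $\delta$, and then everywhere by homogeneity. Expanding squares gives (i) and the first inequality in (ii). If $x\neq0$, $t\ne0$ and $tx\in U$, then
$$0\le t^{-2}\phi(tx)=(1-t)\psi(x)+t\phi(x).$$
Take $t=-\delta/\|x\|$ to finish (ii), and $t=1+\rho/\|x\|$ for (iii). $\square$

Fix $c_1=1/100$ and $c_{k+1}=c_k^3$. For $v\in\ell_2$ define $\Lambda v=(c_kv_k)_{k\ge1}$ and
$$F(v)=(0,c_1v_1^2,c_2v_2^2,\dots)-(c_1v_1v_2,\ c_2v_2v_3,\dots).$$
The first term is a weighted form of the example in Remark 1.2. The second makes $\langle F(v),v\rangle=0$.

**Lemma 2.4.** *For $\|v\|\le1$ and $t,\rho\in[0,1]$, put $v^+=v+t(\rho F(v)-3\Lambda^2v)$.*

*(i) $\|v\|^2-6t\|\Lambda v\|^2\le\|v^+\|^2\le\|v\|^2-t\|\Lambda v\|^2$.*

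*(ii) Let $v^0\in B(0,1)$ have nonnegative coordinates, and let $v^{j+1}=(v^j)^+$ with parameters $t_j\in[0,1]$ and $\rho_j\in[\frac12,1]$, for $0\le j<J$. Then $\|v^J\|^2\ge\|v^0\|^2-\frac12$.*

**Proof.** Let $P_k$ be the projection onto the first $k$ coordinates. We have $\langle P_kF(v),v\rangle=-c_kv_k^2v_{k+1}$ and
$$\|P_k(\rho F(v)-3\Lambda^2v)\|\le(2+3c_1)\|P_k\Lambda v\|\le\sqrt5\,\|P_k\Lambda v\|.$$
Consequently
$$\|P_kv^+\|^2\le\|P_kv\|^2-2t\rho c_kv_k^2v_{k+1}-t\|P_k\Lambda v\|^2.\tag{2.1}$$
Letting $k\to\infty$ gives the upper bound in (i). The lower bound follows from $\langle F(v),v\rangle=0$.

In (ii) the coordinates stay nonnegative, because $v_k^+\ge(1-c_k-3c_k^2)v_k$. Fix $k$. Let $m\le J$ be the first index with $\sum_{j<m}t_j\ge c_k^{-3}$, or let $m=J$ if there is none. In either case $\sum_{j<m}t_j\le c_{k+1}^{-1}+1$. Summing
$$v^{j+1}_{k+1}-v^j_{k+1}\ge\tfrac12t_jc_k(v_k^j)^2-t_jc_{k+1}(1+3c_{k+1})$$
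over $j<m$ gives $\sum_{j<m}t_jc_k(v^j_k)^2\le6$.

If $m<J$, then (2.1) and $\|P_k\Lambda v\|\ge c_k\|P_kv\|$ give
$$\sum_{m\le j<J}t_jc_k^2(v_k^j)^2\le\|P_kv^m\|^2\le\prod_{j<m}(1-t_jc_k^2)\le e^{-1/c_k}\le c_k.$$
Thus $\sum_{j<J}t_jc_k^2(v^j_k)^2\le7c_k$ for every $k$. By (i), $\|v^0\|^2-\|v^J\|^2\le42\sum_kc_k<\frac12$. $\square$

We also need a classical estimate of the kind underlying [10].

**Lemma 2.5.** *If $M$ is a bounded $i$-linear form on $\ell_p$, and $a_1,\dots,a_N\in B(0,1)$ have disjoint supports, then $\sum_n|M(a_n,\dots,a_n)|\le\|M\|N^{i/p}$.*

**Proof.** Take independent random signs $\epsilon_n^l$ for $l<i$, and put $\epsilon_n^i=\operatorname{sgn}M(a_n,\dots,a_n)\prod_{l<i}\epsilon^l_n$. The sum equals the expectation of $M(\sum_n\epsilon_n^1a_n,\dots,\sum_n\epsilon_n^ia_n)$. Each argument has norm at most $N^{1/p}$. $\square$

## 3. Strong convergence theorems and their sharpness

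We begin with the positive result.

**Theorem 3.1.** *Let $T_n$, $n\ge0$, be polynomials on $H$ of degree at most two that restrict to quasi-nonexpansive self-mappings of $K$, and let $\Gamma\ne\emptyset$. Suppose that $T_nx\to Tx$ for each $x\in K$ and that $Fix(T)=\bigcap_nFix(T_n)$. Assume (C2) and one of the following:*

*(B) $K$ is a closed ball whose centre $\bar x$ belongs to $\Gamma$;*

*(M) there are $\bar x\in K$ and $\delta>0$ such that $\|T_nx-\bar x\|\le\|x-\bar x\|$ for all $n$ whenever $\operatorname{dist}(x,K)\le\delta$.*

*Under (C1), the sequence (1.1) converges strongly to the unique point $x^*=P_\Gamma f(x^*)$. If instead $\alpha_n\equiv0$, it converges weakly to a point of $\Gamma$.*

**Proof.** Translate so that $\bar x=0$. In case (B), dilate so that $K=B(0,1)$, and put $\delta=1$. Lemma 2.3 applies to $T_n=L_n+Q_n$, with associated functions $\phi_n,\psi_n$. By polarization, the $T_n$ are equi-Lipschitz on bounded sets. Put
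$$w_n=T_ny_n,\qquad m_n=\psi_n(z_n),\qquad\Delta_n=\|x_n-u_n\|^2+\|u_n-z_n\|^2+\|z_n-T_nz_n\|^2.$$

**Step 1: descent.** Let $\xi\in\Gamma$. The optimality condition
$$g(u_n)\le g(\xi)+\lambda_n^{-1}\langle x_n-u_n,u_n-\xi\rangle\tag{3.1}$$
gives $\|u_n-\xi\|^2\le\|x_n-\xi\|^2-\|x_n-u_n\|^2$. Inverse strong monotonicity and Young's inequality give $\langle Au_n-A\xi,z_n-\xi\rangle\ge-\|u_n-z_n\|^2/(4\alpha)$. The projection inequality then yields
$$\|z_n-\xi\|^2\le\|u_n-\xi\|^2-\Big(1-\frac{\theta_n}{2\alpha}\Big)\|u_n-z_n\|^2.$$
Also,
$$\|w_n-\xi\|^2\le\|y_n-\xi\|^2\le\|z_n-\xi\|^2-\beta_n(1-\beta_n)\|z_n-T_nz_n\|^2.$$
After discarding finitely many indices, we have $\alpha_n\le\frac12$, and some $c\in(0,1)$ bounds both $\beta_n(1-\beta_n)$ and $1-\theta_n/(2\alpha)$ from below. Then
$$\|w_n-\xi\|^2\le\|x_n-\xi\|^2-c\Delta_n.\tag{3.2}$$
By induction, $\|x_n-\xi\|\le\max\{\|x_0-\xi\|,\|f(\xi)-\xi\|/(1-b)\}$. Hence all the sequences are bounded.

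**Step 2: cluster points.** Consider a subsequence along which $\Delta_n\to0$ and $x_n\rightharpoonup\omega$. Along it, $w_n-x_n\to0$ by the equi-Lipschitz property. We claim that $\omega\in\Gamma$ if, along this subsequence, either $m_n\to0$ or $x_n\to\omega$.

By (3.1) and weak lower semicontinuity, $\omega$ minimizes $g$. We may assume $\theta_n\to\theta\in(0,2\alpha)$. Then $u_n-P_K(I-\theta A)u_n\to0$, and Lemma 2.1(i) gives $\omega\in VI(A,K)$.

If $x_n\to\omega$, the equi-Lipschitz property gives $T\omega=\omega$. Suppose instead that $m_n\to0$. The vectors $L_n\omega=4T_n(\omega/2)-T_n\omega$ converge in norm. Lemma 2.3(i) therefore gives
$$\psi_n(\omega)=\langle\omega-L_n\omega,\omega-z_n\rangle+\langle\omega,z_n-L_n^*z_n\rangle\to0.$$
By Lemma 2.3(ii), $T\omega=\omega$. This proves the claim.

**Step 3: repulsion from the sphere in case (B).** Put $d_n=1-\|x_n\|^2$. Lemma 2.3(ii) and (iii) give
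$$\|y_n\|^2\le\|z_n\|^2-2\beta_n(1-\beta_n)\phi_n(z_n),\qquad\phi_n(z_n)\ge(1-\|z_n\|)m_n\ge\tfrac12(1-\|z_n\|^2)m_n.$$
Since $0\in\Gamma$, we have $\|z_n\|\le\|x_n\|$, and so $1-\|w_n\|^2\ge(1+cm_n)d_n$. Using $\|f(x_n)\|\le1$, we obtain
$$d_{n+1}\ge(1-\alpha_n)\big[(1+cm_n)d_n+\alpha_n\|f(x_n)-w_n\|^2\big].\tag{3.3}$$

**Step 4: strong convergence under (C1).** Put $a_n=\|x_n-x^*\|^2$, $\kappa=1-b^2$ and $\sigma_n=\langle f(x^*)-x^*,x_{n+1}-x^*\rangle$. From (3.2), convexity, and $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we get
$$a_{n+1}\le(1-\kappa\alpha_n)a_n-\tfrac c2\Delta_n+2\alpha_n\sigma_n.\tag{3.4}$$

Fix $\varepsilon>0$. There is $\eta\in(0,1]$ such that, for all large $n$,
$$\sigma_n>\varepsilon\quad\Longrightarrow\quad\Delta_n\ge\eta\ \text{ or }\ \min\{m_n,\|f(x_n)-w_n\|^2\}\ge\eta.\tag{3.5}$$
Otherwise, along some subsequence, $\sigma_n>\varepsilon$, $\Delta_n\to0$, $x_n\rightharpoonup\omega$, and either $m_n\to0$ or $f(x_n)-w_n\to0$. In the latter case $x_n-f(x_n)\to0$, so the subsequence converges in norm to the fixed point of $f$. In both cases Step 2 gives $\omega\in\Gamma$ and $x_{n+1}\rightharpoonup\omega$. Hence $\sigma_n\to\langle f(x^*)-x^*,\omega-x^*\rangle\le0$, a contradiction.

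Let $\chi_n=1$ if the minimum in (3.5) is at least $\eta$, and $\chi_n=0$ otherwise. Put $C=2\sup|\sigma_n|$. Since $C\alpha_n\le c\eta/2$ eventually, (3.4) and (3.5) give, for large $n$,
$$a_{n+1}\le(1-\kappa\alpha_n)a_n+2\varepsilon\alpha_n+\chi_n\big(C\alpha_n-\tfrac c2\Delta_n\big).\tag{3.6}$$

**Case (M).** Lemma 2.3(iii) with $\rho=\delta$ gives $m_n\le C'\sqrt{\Delta_n}$ for a constant $C'$. Thus $\chi_n=1$ forces $\Delta_n\ge(\eta/C')^2$, and the last term of (3.6) is eventually nonpositive. By Lemma 2.2, $\limsup a_n\le2\varepsilon/\kappa$.

**Case (B).** Put $\mu=c\eta/2$. The bracket in (3.3) is at least
$$d_n+2\mu\chi_n(d_n+\alpha_n)\ge\big(\sqrt{d_n}+\mu\chi_n\sqrt{\alpha_n}\big)^2.$$
Hence $\sqrt{d_{n+1}}\ge\sqrt{d_n}-\alpha_n+\frac\mu2\chi_n\sqrt{\alpha_n}$. For $\tilde a_n=a_n+\varepsilon(1-\sqrt{d_n})$, inequality (3.6) now gives
$$\tilde a_{n+1}\le(1-\kappa\alpha_n)\tilde a_n+4\varepsilon\alpha_n+\chi_n\big(C\alpha_n-\tfrac{\varepsilon\mu}2\sqrt{\alpha_n}\big).$$
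The last term is eventually nonpositive, so $\limsup a_n\le\limsup\tilde a_n\le4\varepsilon/\kappa$.

Since $\varepsilon$ is arbitrary, $x_n\to x^*$ in both cases.

**Step 5: weak convergence for $\alpha_n\equiv0$.** By (3.2), $\Delta_n\to0$. In case (M) this gives $m_n\to0$. In case (B), if some $d_n$ is positive, then (3.3) and $d_n\le1$ give $m_n\to0$. If all $d_n$ vanish, then (3.2) with $\xi=0$ gives $\Delta_n=0$, so $\{x_n\}$ is constant. Step 2 and Lemma 2.1(ii) finish the proof. $\square$

Under (M), Step 2 shows in particular that (b) is automatic for a single quadratic mapping. Under (B) it can be false, so Theorem 3.1 cannot be obtained by verifying the hypotheses of Theorem 1.1.

**Example 3.2.** Let $S$ be the right shift on $\ell_2$. On the unit ball of $\mathbb R\oplus\ell_2$, put $T(s,v)=\frac{\sqrt3}2(\|v\|^2,2sSv)$. Then
$$\|T(s,v)\|^2=\|(s,v)\|^4-\big(s^2-\tfrac12\|v\|^2\big)^2,$$
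and $Fix(T)=\{0\}$ because $S$ has no eigenvectors. Thus $T$ is quasi-nonexpansive. The unit vectors $x_n=\big(1/\sqrt3,\sqrt{2/(3n)}\,(e_1+\dots+e_n)\big)$ satisfy $x_n-Tx_n\to0$, but $x_n\rightharpoonup(1/\sqrt3,0)$.

For the remaining counterexamples we take $g=0$, $A=0$, $T_n=T$ and $f\equiv u$. Then (1.1) becomes
$$x_0=u,\qquad y_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Ty_n.\tag{3.7}$$
Each iteration consists of two *relaxation steps* $x\mapsto x+t(Tx-x)$, with $t=1-\beta_n$ and $t=1$, followed by an *anchor step*. The $\beta_n\in[0,1]$ are arbitrary from now on in this section. For a point with components $s\in\mathbb R$ and $v\in\ell_2$, write $q=s^2-\|v\|^2$.

First, the geometric assumption in Theorem 3.1 cannot simply be omitted.

**Example 3.3.** Let $K=\{(s,r,v)\in\mathbb R^2\oplus\ell_2:r\ge0,\ r+\|v\|\le s\le1\}$, and let $T=I-\tau G$, where
$$G(s,r,v)=\Big(\frac{rs}{10}+\frac q{200},\ \frac r2-\frac q{10},\ -\frac{rv}{10}+\Lambda^2v\Big).$$
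On $K$ we have $0\le q\le s$ and $\langle Gx,x\rangle=qs/200+r^2/2+\|\Lambda v\|^2$. This dominates a positive multiple of $\|Gx\|^2$ and vanishes only at $0$. So for a small $\tau\in(0,1]$, we have $\|Tx\|<\|x\|$ on $K\setminus\{0\}$.

Write $Tx=(s',r',v')$ and $D=s-\|v\|$. Then $r'\ge0$ and $s'\le s$. Since $r(s+\|v\|)\le q\le2D$,
$$s'-\|v'\|-r'\ge D-r-\tau(0.41D-0.5r)\ge0.$$
Thus $T$ is a quadratic quasi-nonexpansive self-mapping of $K$ with $Fix(T)=\{0\}$.

Take $u=(\frac34,0,(2^{-k})_k)$ and $\alpha_n=1/(n+2)$. Suppose that $x_n\rightharpoonup0$. The shape of $K$ then forces $x_n\to0$. Let $\Sigma_r$ and $\Sigma_q$ be the sums of $\tau tr$ and $\tau tq$ over the relaxation steps of the first $N$ iterations. Summing the increments of the first two coordinates gives
$$\tfrac1{200}\Sigma_q+o(\Sigma_r)=\big(\tfrac34+o(1)\big)\log N,\qquad\Sigma_q=5\Sigma_r+o(\log N).$$
Hence $\Sigma_r=(30+o(1))\log N$.

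A relaxation step multiplies $v_k$ by at least $(1+\tau tr/10)(1-c_k^2)$, and $\prod_{n<N}(1-\alpha_n)=1/(N+1)$. Since $r\to0$, after $N$ iterations
$$v_k\ge2^{-k}N^{2+o(1)}(1-c_k^2)^{2N},$$
where the $o(1)$ does not depend on $k$. For $N=c_k^{-2}$ the right side tends to infinity with $k$, a contradiction. So (3.7) does not converge weakly to the fixed point.

Next we show that degree two requires the viscosity term.

**Theorem 3.4.** *Let $K=B(0,\frac9{10})\subset\ell_2$ and $T=I+F-3\Lambda^2$. Then $T$ is a quadratic quasi-nonexpansive self-mapping of $K$ with $Fix(T)=\{0\}$, and both (B) and (M) hold. For $u=\frac9{10}e_1$ and $\alpha_n\equiv0$, the sequence (3.7) satisfies $\|x_n\|\ge\frac12$ for all $n$.*

**Proof.** Apply Lemma 2.4 with $\rho=1$. Part (i) gives the properties of $T$, and part (ii) gives $\|x_n\|^2\ge0.31$. $\square$

In degree three the viscosity term can have the opposite effect. On the unit ball $K$ of $\mathbb R\oplus\ell_2$ define, for $i=0,1$,
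$$V_i(s,v)=\Big(s-\frac q4s,\ v+\frac q4v+\frac i2F(v)-\frac32\Lambda^2v\Big).$$

**Theorem 3.5.** *The cubic polynomials $V_0,V_1$ are quasi-nonexpansive self-mappings of $K$ whose only fixed point is $0$.*

*(i) For $T=V_0$ and $\alpha_n\equiv0$, the sequence (3.7) converges strongly to $0$ for every $u\in K$.*

*(ii) For $T=V_0$ and each $\{\alpha_n\}$ satisfying (C1), there is a dense $G_\delta$ set of $u\in K$ for which (3.7) does not converge weakly to $0$. If $\alpha_n=1/(n+1)$, one such point is $u=(\frac12,(2^{-k})_k)$.*

*(iii) For $T=V_1$, $\alpha_n\equiv0$ and $u=(\frac12,\frac12e_1)$, no weak cluster point of (3.7) is a fixed point.*

**Proof.** The point $V_i(s,v)$ is the midpoint of $((1-\frac q2)s,(1+\frac q2)v)$ and $(s,v+iF(v)-3\Lambda^2v)$. The first of these has squared norm $\|x\|^2-q^2+\frac14q^2\|x\|^2$. With Lemma 2.4(i), this gives
$$\|V_ix\|^2\le\|x\|^2-\tfrac38q^2-\tfrac12\|\Lambda v\|^2,\tag{3.8}$$
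which proves the first assertion.

For a relaxation step put $\gamma=tq/4\in[-\frac14,\frac14]$. When $T=V_0$, the step multiplies $s$ by $1-\gamma$ and $v_k$ by $1+\gamma-\frac32tc_k^2$. Both factors lie in $[\frac12,\frac54]$. Their product $\pi_k$ satisfies
$$\exp(-2\gamma^2-4c_k^2)\le1-\gamma^2-2c_k^2\le\pi_k\le1-tc_k^2.\tag{3.9}$$

(i) By (3.9), each $|sv_k|$ decreases to zero along the iteration. Dominated convergence gives $s\|v\|\to0$. By (3.8), $q(y_n)\to0$. Since $\|x\|^4=q^2+4s^2\|v\|^2$, we get $y_n\to0$, and hence $x_n\to0$.

(ii) Put $S_N=\sum_{n<N}\alpha_n$ and $N_k=c_k^{-2}$. As $S_{N_k}\to\infty$, Baire's theorem shows that
$$\mathcal U=\Big\{(\sigma,\nu)\in K:\ \sigma\ne0,\ \sup_k|\nu_k|e^{S_{N_k}}=\infty\Big\}$$
is a dense $G_\delta$ in $K$. For $\alpha_n=1/(n+1)$ it contains the stated point, since then $e^{S_N}\ge N$.

Let $u=(\sigma,\nu)\in\mathcal U$. Sign changes of coordinates commute with $V_0$, so we may assume that $u$ has nonnegative coordinates. Then $x_n\ge4^{-n}u$ coordinatewise.

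Suppose that $x_n\rightharpoonup0$. There is $m$ such that, for $n\ge m$, the first coordinate of $Ty_n$ is at most $\sigma/5$, and $(1+4\alpha_n)(1-\alpha_n)\ge e^{2\alpha_n}$. For these $n$, the anchor step multiplies $sv_k$ by at least $e^{2\alpha_n}$.

By (3.8), a relaxation step lowers $\|x\|^2$ by at least $6\gamma^2$, while an anchor step raises it by at most $\alpha_n$. Therefore $6\sum\gamma^2\le1+S_N-S_m$, where the sum runs over the relaxation steps of iterations $m\le n<N$. Applying (3.9) to the product $sv_k$ at $x_N$, we obtain
$$1\ge16^{-m}\sigma\nu_k\exp\big(S_N-S_m-1-8Nc_k^2\big).$$
Taking $N=N_k$ for large $k$ contradicts $u\in\mathcal U$.

(iii) Write $v=\rho\hat v$, starting from $\rho=\frac12$ and $\hat v=e_1$. A relaxation step for $V_1$ is then given by
$$s^+=(1-\gamma)s,\qquad\rho^+=(1+\gamma)\rho,\qquad\hat v^+=\hat v+\frac t{2(1+\gamma)}\big(\rho F(\hat v)-3\Lambda^2\hat v\big).$$
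We show by induction that $\frac12\le\rho\le1$ and $\|v\|\le s\le\frac12$.

If this has held so far, then $\gamma\ge0$, so $s^+\le s$ and $\rho^+\ge\rho$. Lemma 2.4 gives $\frac12\le\|\hat v^+\|\le\|\hat v\|$. Consequently
$$s^+-\|v^+\|\ge(s-\|v\|)\Big(1-\frac t4(s+\|v\|)^2\Big)\ge0,$$
and $\rho^+=\|v^+\|/\|\hat v^+\|\le1$. This completes the induction. Every iterate thus has $s\ge\rho\|\hat v\|\ge\frac14$, and so does every weak cluster point. $\square$

We now answer Q2.

**Theorem 3.6.** *Let $1<p<\infty$ and $d=\lceil p\rceil$, and consider polynomials $T$ on real $\ell_p$ with $\|Tx\|\le\|x\|$ on $B(0,1)$.*

*(i) If $T$ has degree at most $d$, then $I-T$ is demiclosed on $B(0,2^{-1/p})$.*

*(ii) For every $r\in(0,1]$ there is such a $T$ of degree $d+1$, with $0$ as its only fixed point in $B(0,1)$, for which $I-T$ is not demiclosed on $B(0,r)$.*

**Proof.** (i) Put $G=I-T$ and $Jx=(|x_i|^{p-1}\operatorname{sgn}x_i)_i$. Hölder's inequality gives $\langle Gx,Jx\rangle\ge0$ on $B(0,1)$. Both $G$ and $J$ are uniformly continuous on bounded sets, and $J$ is additive on disjointly supported vectors.

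Let $x_n\rightharpoonup\omega$, $Gx_n\to0$ and $\|x_n\|^p\le\frac12$. We may assume $\omega\ne0$. After passing to a subsequence and perturbing by a null sequence, we have $x_n=\omega+a_n$, where the $a_n\in B(0,1)$ are successive blocks, $\|a_n\|\to\rho$ and $\|\omega\|^p+\rho^p\le\frac12$. As $n,m\to\infty$ with $n\ne m$,
$$\|\omega+a_n+a_m\|^p\to\|\omega\|^p+2\rho^p<1,\qquad J(\omega+a_n+a_m)-J\omega-Ja_n-Ja_m\to0.$$

Taylor expansion at $\omega$ gives
$$G(\omega+a_n+a_m)=Gx_n+Gx_m-G\omega+\sum_{i,j\ge1,\ i+j\le d}R_{ij}(a_n,a_m),$$
where $R_{ij}$ is homogeneous of degrees $i$ and $j$ in its two arguments. Pair this identity with $J(\omega+a_n+a_m)$. Since $\langle G\omega,Ja_n\rangle\to0$, we get
$$\langle G\omega,J\omega\rangle\le\sum_{i,j}\langle R_{ij}(a_n,a_m),\,J\omega+Ja_n+Ja_m\rangle+o(1).\tag{3.10}$$

Average (3.10) over $N<n\le2N<m\le3N$. Apply Lemma 2.5 to $\langle R_{ij}(a_n,\cdot),J\omega+Ja_n\rangle$ for fixed $n$, and to $\langle R_{ij}(\cdot,a_m),Ja_m\rangle$ for fixed $m$. Because $i,j\le d-1<p$, the average of the sum is $O(N^{(d-1)/p-1})$, which tends to zero.

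Thus $\langle T\omega,J\omega\rangle\ge\|\omega\|^p$. Since $\|T\omega\|\le\|\omega\|$, the equality case of Hölder's inequality gives $T\omega=\omega$.

(ii) Index the coordinates from $0$. We work on $B(0,R)$ with $R=2/r$, and rescale at the end. Put $\epsilon_0=1$ and $\gamma_0=0$, and for $i\ge1$ put $\epsilon_i=-1$ and $\gamma_i=1/i$. Define
$$P(x)=\sum_i\epsilon_ix_i^d,\qquad\mu_i(x)=(x_i-1)^2+\gamma_i+\eta\epsilon_iP(x),\qquad(Tx)_i=x_i\big(1-\tau\mu_i(x)\big),$$
with $\eta,\tau>0$ small. Since $d\ge\max\{p,2\}$, this is a polynomial of degree $d+1$ on $\ell_p$.

Let $\Phi=\sum_i|x_i|^p((x_i-1)^2+\gamma_i)$. For $|t|\le R$ we have $\big||t|^p-t^d\big|\le C|t|^p|t-1|$. The Cauchy–Schwarz inequality therefore gives $\big|\sum_i\epsilon_i|x_i|^p-P\big|\le C_1\sqrt\Phi$. If $\eta C_1^2\le1$, then
$$\sum_i|x_i|^p\mu_i\ge\Phi+\eta P^2-\eta C_1|P|\sqrt\Phi\ge\tfrac12(\Phi+\eta P^2).$$

The $\mu_i$ are uniformly bounded on $B(0,R)$, and $\sum_i|x_i|^p\mu_i^2\le C_2(\Phi+\eta P^2)$. Also $(1-t)^p\le1-pt+C_3t^2$ for $|t|\le\frac12$. Hence, for small $\tau$,
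$$\|Tx\|^p\le\|x\|^p-\tfrac{p\tau}4(\Phi+\eta P^2).$$
The last bracket vanishes only at $0$.

Finally, $e_0+e_n\rightharpoonup e_0$ and $\|(I-T)(e_0+e_n)\|=\tau/n$. The mapping $x\mapsto T(Rx)/R$ has the required properties. $\square$

**Remark 3.7.** In degree $d$, part (i) does depend on the norm inequality. For $Tx=x-P(x)e_0$, the points $e_0+e_n$ are fixed, but their weak limit is not.

## 4. Application

We apply Theorem 3.1 to the minimization of a cubic functional near a local minimizer. No convexity or nondegeneracy is assumed.

**Lemma 4.1.** *Let $h:H\to\mathbb R$ be a polynomial of degree at most three, let $\bar x$ minimize $h$ on $B(\bar x,3r)$, and let $\nabla h$ be $\ell$-Lipschitz there. If $0<\tau\le1/\ell$, then $T=I-\tau\nabla h$ is a quasi-nonexpansive self-mapping of $K=B(\bar x,r)$, and $Fix(T)=\operatorname{argmin}_Kh$.*

**Proof.** Assume $\bar x=0$ and $h(0)=0$. Let $x,\xi\in K$ with $h(\xi)=0$. Then $\nabla h(\xi)=0$, so $h(\xi+t(x-\xi))=at^2+a't^3$ for some real $a,a'$. Since $\|2x-\xi\|\le3r$, evaluation at $t=2$ gives $a+2a'\ge0$. Hence
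$$\langle\nabla h(x),x-\xi\rangle=2a+3a'\ge a+a'=h(x).\tag{4.1}$$
In particular, every critical point in $K$ is a minimizer.

The point $x-\nabla h(x)/\ell$ lies in $B(0,2r)$, where $h\ge0$. The descent inequality therefore gives $\|\nabla h(x)\|^2\le2\ell h(x)$. With (4.1), this yields
$$\|Tx-\xi\|^2\le\|x-\xi\|^2-2\tau(1-\tau\ell)h(x)\le\|x-\xi\|^2.$$
Taking $\xi=0$ shows that $T(K)\subset K$. $\square$

**Theorem 4.2.** *In the setting of Lemma 4.1, suppose that $\bar x\in VI(A,K)\cap\operatorname{argmin}_Kg$, as holds for $g=0$ and $A=0$. Under (C1) and (C2), the sequence (1.1) with $T_n=I-\tau\nabla h$ converges strongly to a point of $\operatorname{argmin}_Kh\cap VI(A,K)\cap\operatorname{argmin}_Kg$.*

**Proof.** The mapping $I-\tau\nabla h$ has degree at most two. Apply Lemma 4.1 and case (B) of Theorem 3.1. $\square$

**Remark 4.3.** Such a functional need not be convex near its minimizer. On $\ell_2$, let
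$$h(v)=\|\Lambda v\|^2+\sum_kc_kc_{k+1}v_kv_{k+1}^2.$$
Then $h(v)\ge(1-\|v\|)\|\Lambda v\|^2$, so $0$ is a local minimizer. However, $\partial_{k+1}^2h(-te_k)=2c_{k+1}(c_{k+1}-tc_k)<0$ for $t>c_k^2$.

Theorem 4.2 is false for quartics. Indeed, $V_0=I-\nabla h$ for $h(s,v)=\frac1{16}q^2+\frac34\|\Lambda v\|^2$. The proof of Theorem 3.5(ii) allows arbitrary relaxation parameters in $[0,1]$. It therefore gives failure for every $\tau\in(0,1]$, with anchors arbitrarily close to the unique minimizer.

## 5. Conclusion

On a Hilbert ball centred at a solution, degree two is the only degree in which the viscosity term of (1.1) is both needed and sufficient for strong convergence without a demiclosedness assumption. In degree three, that term can turn a strongly convergent iteration into one that does not converge to the solution even weakly. In $\ell_p$, $1<p<\infty$, demiclosedness near an interior fixed point is automatic up to degree $\lceil p\rceil$, and in the next degree it can fail within any prescribed radius. Example 3.3 shows that the quadratic theorem needs some condition on $K$. We have not determined the weakest such condition.

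## References

[1] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901.

[2] H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[4] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[5] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. 22 (1975) 81–86.

[6] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29 (1991) 403–419.

[7] N. H. Katz and N. Pavlović, *Finite time blow-up for a dyadic model of the Euler equations*, Trans. Amer. Math. Soc. 357 (2005) 695–708.

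[8] P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl. 59 (2010) 74–79.

[9] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000) 46–55.

[10] A. Pełczyński, *A property of multilinear operations*, Studia Math. 16 (1957) 173–182.

[11] R. A. Ryan, *Dunford–Pettis properties*, Bull. Acad. Polon. Sci. Sér. Sci. Math. 27 (1979) 373–379.

[12] S. A. Shkarin, *On Rolle's theorem in infinite-dimensional Banach spaces*, Math. Notes 51 (1992) 311–317.

[13] T. M. M. Sow, *Strong convergence theorems for minimization, variational inequality and fixed point problems for quasi-nonexpansive mappings using modified proximal point algorithms in real Hilbert spaces*, Int. J. Nonlinear Anal. Appl. 12(2) (2021) 511–526.

[14] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 341 (2008) 276–286.

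[15] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. 66 (2002) 240–256.
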